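# Synchronization Rigidity for Finite-State Sources under Finite-Mean Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a finite-state source can be recoded, at no cost in entropy, so that an observer synchronizes to it more easily. Suppose that a stationary code whose window has finite mean maps one ergodic hidden Markov process onto another of the same entropy rate. We prove that the synchronization rank cannot decrease, and that every Lyapunov exponent in the input's synchronization spectrum reappears in the output's, with multiplicity. In particular, a finite $\epsilon$-machine admits such a code onto a finite Markov chain if and only if it is exact. For isomorphisms with finite mean in both directions we obtain matrix versions of the classical invariants of Parry and Schmidt. Within a class of machines of full Lebesgue measure, the only such isomorphisms are shifts composed with relabelings. An example shows that the first moment cannot be replaced by any lower moment.

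## I. Introduction

Travers and Crutchfield [1, 2] divided finite-state $\epsilon$-machines into two classes. An observer of an *exact* machine learns its state after finitely many symbols, while an observer of a *nonexact* machine learns it only in the limit. In both classes the average uncertainty decays exponentially. One may therefore wonder whether the distinction, and the rate of synchronization, belong to the source or only to the symbols in which its output is written.

There is reason to suspect the latter. By Ref. [2] the state is a function of the infinite past, so every $\epsilon$-machine process is isomorphic to a Markov chain, its sequence of edges. Codes that read only a finite, random window are also very flexible. They classify mixing finite Markov chains by entropy [3], and likewise finitely dependent processes [4], some of which are nonexact.

Windows of finite *mean* are more restrictive. Parry [5] showed that isomorphisms of this kind preserve the information cocycle up to cohomology. For Markov chains this led to Krieger's invariant [6], the weight group of Parry and Schmidt [7], and Schmidt's proof [8] that Tuncel's $\beta$-function [9] is invariant. Harvey and Peres [10] treated lower moments, and Ref. [11] is a survey. These invariants are built from scalar likelihoods. A nonexact machine has the same information cocycle as its edge chain, so they do not separate the two.

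Here we show that the transition *matrices* are constrained as well. A finite-mean code that preserves the entropy rate cannot make a nonexact machine exact, and cannot increase its almost sure synchronization exponent. The underlying theorem holds for all ergodic hidden Markov processes, with no assumption of unifilarity, positivity, or aperiodicity. The code need not be invertible.

Section II gives the definitions and Sec. III explains the mechanism in an example. Section IV attaches a matrix group to each source. Section V proves an exact formula relating input and output likelihoods. Section VI uses it to prove the main result, the Synchronization Rigidity Theorem. Section VII characterizes exactness, derives isomorphism invariants, and classifies generic machines. Section VIII shows that the moment assumption is sharp, and Sec. IX concludes.

## II. Background

Logarithms are base 2. The letter $C$ denotes a positive constant that may change from line to line.

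### A. Machines

**Definition 1.** A *hidden Markov machine* consists of $N$ states, a finite alphabet, and nonnegative $N\times N$ matrices $T^{(x)}$, one for each symbol, whose sum is irreducible and stochastic. The entry $T^{(x)}_{ij}$ is the probability of moving from $i$ to $j$ while emitting $x$. It is an *$\epsilon$-machine* if the current state and the symbol determine the next state, and distinct states have distinct laws for the future output.

In its stationary regime a machine generates an ergodic process $X=(X_t)_{t\in\mathbb Z}$. Our proofs use only the following linear property of this process.

**Definition 2.** A *source* is a stationary ergodic process on a finite alphabet for which there are real $d\times d$ matrices $T_x$, a row $\pi$, and a column $e$ with
$$\Pr(w)=\pi T_w e,\qquad T_w=T_{x_0}\cdots T_{x_{n-1}},$$
for every word $w=x_0\cdots x_{n-1}$. We always take $d$ as small as possible. The entropy rate is denoted $h(X)$.

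For minimal $d$ the rows $\pi T_u$ span, the columns $T_ve$ span, and the matrices are unique up to a common similarity [12]. Since $0\le\pi T_uT_wT_ve\le\Pr(w)$, it follows that
$$C^{-1}\Pr(w)\le\|T_w\|\le C\Pr(w).\tag{1}$$

The matrix $T=\sum_xT_x$ satisfies $\pi T=\pi$ and $Te=e$. By ergodicity, the Cesàro limit of $T^n$ is $e\pi$. The span of the matrices $T_w$ thus contains every $T_ve\pi T_u$, and so it contains all $d\times d$ matrices.

Let $\mu^-$ and $\mu^+$ be the laws of the past $X_{<0}$ and the future $X_{\ge0}$. Almost everywhere we may define
$$\ell(x^-)=\lim_n\frac{\pi T_{x_{[-n,0)}}}{\Pr(x_{[-n,0)})},\qquad \rho(x^+)=\lim_n\frac{T_{x_{[0,n)}}e}{\Pr(x_{[0,n)})},$$
because both sequences are bounded martingales. Integrating over cylinders shows that, for a word $s$ of length $n\ge0$,
$$\Pr(X_{<0}\in dx^-,\,X_{[0,n)}=s,\,X_{\ge n}\in dx^+)=\ell(x^-)T_s\,\rho(x^+)\;\mu^-(dx^-)\,\mu^+(dx^+).\tag{2}$$

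### B. Synchronization

For an $\epsilon$-machine, let $u(w)$ be the entropy of the current state given that the word $w$ was just observed. The machine is *exact* if $u(w)=0$ for some word of positive probability. We use two results of Refs. [1, 2]:

1. The mean $\mathcal U(L)=\mathbb E\,u(X_{[0,L)})$ tends to zero exponentially fast.
2. For an exact machine, so does $\Pr(u(X_{[0,L)})>0)$.

**Definition 3.** The *synchronization rank* of a source is
$$r(X)=\min\{\operatorname{rank}T_w:\Pr(w)>0\}.$$
Its *synchronization spectrum* is the multiset of Lyapunov exponents
$$\lambda_i(X)=\lim_n\tfrac1n\log\sigma_i(T_{X_{[0,n)}})\in[-\infty,0],\qquad 1\le i\le r(X),$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Its *synchronization exponent* is $\gamma(X)=\lambda_1-\lambda_2$, with $\gamma(X)=\infty$ when $r(X)=1$.

These limits exist and are constant almost surely, by Kingman's subadditive theorem applied to exterior powers. Equation (1) gives $\lambda_1=-h(X)$. The rank of $T_w$ equals that of the array $[\Pr(uwv)]_{u,v}$. Hence $r(X)=1$ precisely when some word makes the past and the future conditionally independent.

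Proposition 1 below shows that an $\epsilon$-machine is exact if and only if $r=1$, and that $\gamma$ is the almost sure decay rate of the observer's uncertainty. Berlinkov [13] studied how to compute this rate. Lyapunov gaps also govern loss of memory in positive nonunifilar models [14, 15].

*Example: Difference Machine.* Let $\xi_t$ be independent bits with $\Pr(\xi_t=1)=q\in(0,1/2)$, and put $X_t=\xi_t\oplus\xi_{t+1}$. This is an $\epsilon$-machine with state $\xi_t$. Every word is produced by two complementary state paths, so the machine is nonexact. Comparing the two paths gives $r=2$ and $\gamma=(1-2q)\log\frac{1-q}{q}$.

### C. Codes

A *code* from $X$ onto $Y$ is a measurable map $\varphi$ that commutes with the shift and carries the law of $X$ to that of $Y$. We write $Y=\varphi(X)$.

Let $x$ be any sequence whose subwords all have positive probability. Define $R_t(x)$ as the least $n$ such that $\varphi(X)_t$ is almost surely constant on the event $X_{[t-n,t+n]}=x_{[t-n,t+n]}$. The interval $[t-R_t,t+R_t]$ is the *window* of $t$. Whenever it is finite, we take $\varphi(x)_t$ to be that constant. This changes $\varphi$ only on a null set.

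**Definition 4.** A code is *finitary* if $R_0<\infty$ almost surely, and has *finite mean* if $\mathbb ER_0<\infty$. It is *lossless* if $h(Y)=h(X)$. A *finite-mean isomorphism* is an invertible code such that both it and its inverse have finite mean.

## III. An Intuitive Picture

This section is informal and is not used in the proofs.

Take a long typical output of the Difference Machine and flip two symbols, $X_0$ and $X_n$. The hidden states $\xi_1,\dots,\xi_n$ are then all complemented. So a change in just two places multiplies the likelihood by about $2^{-\gamma n}$.

Now suppose that a lossless finite-mean code maps this process onto a Markov chain. The expected number of windows that contain $0$ or $n$ is bounded in $n$. Hence only a bounded number of output symbols change, and the output likelihood changes by a bounded factor. But a lossless code ought to preserve likelihood ratios, so no such code should exist.

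The output must instead contain a mechanism by which two local changes select a slower growth rate on the whole stretch between them. That mechanism is a second Lyapunov exponent. In general, local changes at the two ends of a stretch probe every entry of its transition matrix. We will show that these entries are linear functions of the corresponding output matrix, once we pass to a subgroup of finite index.

## IV. Loops

Fix a source $X$ of synchronization rank $r$.

**Definition 5.** A *frame* is a pair of words $(a,b)$ with $\operatorname{rank}T_a=\operatorname{rank}T_b=r$ and $\Pr(ab)>0$. A *loop* is a word of positive probability that begins with $b$ and ends with $a$. We write $V$ for the row space of $T_a$. Matrices act on rows, from the right.

**Lemma 1.** *For a loop $s$, the matrix $T_s$ restricts to an invertible map $G_s$ of $V$ and vanishes on $\ker T_b$, which is a complement of $V$. A concatenation of loops is a loop, and $G_{st}=G_sG_t$. The maps $G_s$ span $\operatorname{End}V$.*

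*Proof.* By minimality $T_aT_b$ has rank $r$, so $V\cap\ker T_b=0$. The matrix $T_s$ also has rank $r$. Its kernel contains $\ker T_b$ and its image lies in $V$, so both inclusions are equalities. This proves the first claim.

It follows that $T_{st}\neq0$, so $\Pr(st)>0$ by Eq. (1). Finally, $T_b$ is injective on $V$, the $T_z$ span all matrices, and $T_a$ maps onto $V$. So the restrictions of the matrices $T_{bza}$ span $\operatorname{End}V$. ∎

**Definition 6.** The *loop group* $\Gamma_X\subset GL(V)$ is the group generated by the $G_s$. The *matrix $\beta$-function* is
$$\beta_X(t_1,\dots,t_r)=\limsup_n\Big(\sum_{\text{loops }s,\ |s|=n}\ \prod_{i=1}^r\sigma_i(G_s)^{t_i}\Big)^{1/n},\qquad t_i\in\mathbb R.$$

For a Markov chain these are the weight group of Ref. [7] and the $\beta$-function of Ref. [9].

Neither $\beta_X$ nor the conjugacy class of $\Gamma_X$ depends on the frame. Given a second frame $(\tilde a,\tilde b)$, choose words $p=\tilde b\cdots a$ and $q=b\cdots\tilde a$ of positive probability. As in Lemma 1, $T_p:\tilde V\to V$ and $T_q:V\to\tilde V$ are isomorphisms. The injection $s\mapsto psq$ changes lengths by a constant and singular values by bounded factors. By symmetry, the two $\beta$-functions agree. Also, $T_p\Gamma_XT_p^{-1}\subset\tilde\Gamma_X$ and $T_q\tilde\Gamma_XT_q^{-1}\subset\Gamma_X$. Since $T_pT_q\in\tilde\Gamma_X$, these inclusions are equalities.

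From now on, group representations are complexified.

**Lemma 2.** *Under any subgroup $\Delta$ of finite index in $\Gamma_X$, the space $V$ is a direct sum of pairwise nonisomorphic irreducible representations.*

*Proof.* We first find loops whose normalized matrices approach rank one. This is a martingale argument in the style of Furstenberg and of Guivarc'h and Raugi [16].

Put $M_n=T_{X_{[0,n)}}/\Pr(X_{[0,n)})$ and $\rho_n=M_ne$. By Eq. (1), $\|M_n\|$ is bounded above and away from zero. For each word $v$,
$$\mathbb E\big\|M_nT_ve-\Pr(v\mid X_{[0,n)})\,\rho_n\big\|\le\mathbb E\|\rho_{n+|v|}-\rho_n\|\longrightarrow0.$$
The columns $T_ve$ span, so the distance from $M_n$ to the matrices of rank one tends to zero in probability. The probability that $X_{[0,n)}$ is a loop has Cesàro limit $\Pr(a)\Pr(b)>0$. Hence there are loops $s_n$ for which $G_{s_n}/\|G_{s_n}\|$ converges to a map of rank one.

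Suppose that $\Delta$ is normal. By Lemma 1, $V$ is irreducible under $\Gamma_X$. Clifford's theorem [17] says that its restriction to $\Delta$ is a direct sum of irreducibles, all with a common multiplicity $k$. So every element of the linear span of $\Delta$ has rank divisible by $k$. Pass to a subsequence of the $G_{s_n}$ lying in one coset $g\Delta$, and multiply the limit by $g^{-1}$. The result is an element of rank one in that span. Thus $k=1$.

For general $\Delta$, apply this to its normal core. The group $\Delta$ permutes the resulting summands, and the sums over its orbits give the required decomposition. ∎

We now identify these objects for $\epsilon$-machines.

**Proposition 1.** *For an $\epsilon$-machine, $r(X)$ is the least number of states that remain possible after observing a word. In particular, the machine is exact if and only if $r(X)=1$. If it is nonexact, then $0<\gamma(X)<\infty$ and, almost surely,*
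$$\lim_L\tfrac1L\log u(X_{[0,L)})=-\gamma(X).$$

*Proof.* Let $a$ be a word after which the set $Q$ of possible states is as small as it can be. On any continuation of positive probability, the paths from $Q$ neither die nor merge. Since $\mathcal U(L)\to0$, the future therefore determines which state of $Q$ was occupied. So the laws $\Pr(\cdot\mid j)$, $j\in Q$, are mutually singular.

By stationarity, $\mathcal U(L)\to0$ also says that the past determines the state. Thus both families of functions in
$$\Pr(uav)=\sum_{j\in Q}\Pr(ua,\text{ final state }j)\,\Pr(v\mid j)$$
are linearly independent, and $\operatorname{rank}T_a=|Q|$. Every word of positive probability extends to a word with the same minimality property as $a$, and extension cannot raise the rank. Hence $r=|Q|$.

Use $a$ in a frame, and identify a row $\ell$ with the function $v\mapsto\ell T_ve$. The functions $\Pr(\cdot\mid j)$, $j\in Q$, are then a basis of $V$. In this basis $G_s$ is a permutation matrix weighted by the path probabilities $\Pr(s\mid j)$.

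Almost surely the frame occurs at times $t_i$ with $t_{i+1}/t_i\to1$. Each symbol changes the probability of a surviving path by a bounded factor. So the ordered probabilities of the $r$ surviving paths have the finite exponents $\lambda_1,\dots,\lambda_r$.

If $r\ge2$, the posterior mass $q_L$ outside the most likely state thus has exponent $-\gamma$. The same is true of the uncertainty, because
$$C^{-1}q_L\le u(X_{[0,L)})\le Cq_L\log(2/q_L).\tag{3}$$
Finally, $\gamma>0$ by the exponential decay of $\mathcal U(L)$ and the Borel–Cantelli lemma. ∎

## V. The Weight Formula

In this section and the next, $X$ and $Y$ are sources and $\varphi$ is a lossless finite-mean code from $X$ onto $Y$. Primes mark objects belonging to $Y$. The laws of its past and future are $\nu^\pm$. Let $m_y$ be the conditional law of $X$ given $Y=y$.

**Lemma 3.** *There is a constant $\kappa>0$ such that $m_Y(\{X\})=\kappa$ almost surely.*

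*Proof.* Equation (1) gives $\Pr(uv)\le C\Pr(u)\Pr(v)$. So adjacent blocks share at most $\log C$ bits of mutual information, and $H[X_I]\le|I|\,h(X)+\log C$ for every interval $I$. On the other hand, $H[Y_I]\ge|I|\,h(Y)$.

The word $X_I$ determines which positions of $I$ have their windows inside $I$, and it determines the output there. The expected number of other positions is at most $2\mathbb ER_0$. So $H[Y_I\mid X_I]\le C$. Since $h(X)=h(Y)$,
$$H[X_I\mid Y]\le H[X_I]+H[Y_I\mid X_I]-H[Y_I]\le C.$$
Letting $I$ increase to $\mathbb Z$ gives $\mathbb E[-\log m_Y(\{X\})]<\infty$. The positive random variable $m_Y(\{X\})$ is shift invariant, and hence constant. ∎

Next we freeze a past and a future on which the code decouples. This device goes back to Refs. [6–8].

Since $\sum_t\Pr(R_t\ge|t|)<\infty$, almost surely only finitely many windows meet any given finite set. Also, every word of positive probability occurs in both halves of $X$, and similarly for $Y$. By countability we can therefore choose lengths $m\ge m'\ge1$, a frame $(a,b)$ for $X$ with $|a|=|b|=m$, and a frame $(a',b')$ for $Y$ with $|a'|=|b'|=m'$, such that the following event $\mathcal C$ has positive probability:

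1. $X_{[-m,m)}=ab$.
2. The positions in $[-m',m')$ have their windows inside $[-m,m)$, and the output there is $a'b'$.
3. Negative positions have their windows in $(-\infty,m)$, and the other positions have theirs in $[-m,\infty)$.

Note that the second condition is a property of the word $ab$ alone.

Call a loop $v$ *self-coding* if, in the word $avb$, every position of $v$ has its window inside $avb$. Its output $\Phi(v)$ is then a loop of $Y$ of the same length. Self-coding loops are closed under concatenation, and $\Phi(v_1v_2)=\Phi(v_1)\Phi(v_2)$. The word between two occurrences of $\mathcal C$ at distance at least $m$ is self-coding.

Let $A^-$ be the set of pasts that have arbitrarily long suffixes $av$ with $v$ self-coding. Let $A^+$ be the set of futures that have arbitrarily long prefixes $vb$ with $v$ self-coding. The outputs on $x^-\in A^-$, when it is followed by $b$, form a past $\varphi^-(x^-)$. The outputs on $x^+\in A^+$, when it is preceded by $a$, form a future $\varphi^+(x^+)$.

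By recurrence, $(X_{<0},X_{\ge0})\in A^-\times A^+$ almost surely on $\mathcal C$. So, by Eq. (2), the pairs in $A^-\times A^+$ with $\ell(x^-)\rho(x^+)>0$ have positive $\mu^-\otimes\mu^+$ measure. For such a pair, write
$$y^\pm=\varphi^\pm(x^\pm),\quad \ell=\ell(x^-),\quad\rho=\rho(x^+),\quad\ell'=\ell'(y^-),\quad\rho'=\rho'(y^+).$$
Then $\ell\in V$ and $\ell'\in V'$. Call a loop $s$ *admissible* if $\ell G_s\rho\ne0$. We give the empty word the identity matrix.

**Proposition 2.** *For almost every such pair there is a constant $c>0$ with the following property. If $s$ is empty or an admissible loop, then all windows in $x^-sx^+$ are finite and*
$$\varphi(x^-sx^+)=y^-s'y^+,$$
*where $s'$ is empty or a loop of $Y$, with $|s'|=|s|$. Moreover,*
$$\ell'G'_{s'}\rho'=c\;\ell G_s\rho.\tag{4}$$

*Proof.* For almost every $x^-\in A^-$ we have $\ell(x^-)\in V\setminus\{0\}$, so $\ell(x^-)T_b\neq0$. Some extension of $b$, and hence $b$ itself, therefore has positive conditional probability given $x^-$. When $b$ does follow, $Y_{<0}=\varphi^-(x^-)$. Thus the image of $\mu^-|_{A^-}$ under $\varphi^-$ is absolutely continuous with respect to $\nu^-$. The same holds for futures. We may accordingly disintegrate
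$$\mu^\pm|_{A^\pm}=\int m^\pm_{y}\;\nu^\pm(dy),$$
where $m^\pm_y$ is a finite measure on the fiber of $\varphi^\pm$ over $y$.

Fix $s$, empty or a loop, and an output word $s'$ of the same length. Let $B$ be the set of sequences $x^-sx^+$ with $x^\pm\in A^\pm$ whose output on the positions of $s$ is $s'$. We disintegrate the law of $X$ on $B$ over the pair $(y^-,y^+)$, relative to $\nu^-\otimes\nu^+$, in two ways. Equation (2) for $X$ gives the fiber measures
$$\mathbf 1_B\;\ell(x^-)T_s\rho(x^+)\;m^-_{y^-}(dx^-)\,m^+_{y^+}(dx^+).$$
Conditioning on $Y$ and using Eq. (2) for $Y$ gives instead
$$\ell'(y^-)T'_{s'}\rho'(y^+)\;\mathbf 1_B\;m_{y^-s'y^+}(dx).$$

By uniqueness of disintegration, these agree on almost every fiber. Compare their atoms at $x$ and use Lemma 3. For almost every $x\in B$,
$$\kappa\,\ell'T'_{s'}\rho'=m^-_{y^-}(\{x^-\})\,m^+_{y^+}(\{x^+\})\;\ell T_s\rho.$$
This is Eq. (4), with a constant $c$ that depends only on $(x^-,x^+)$. The left side is almost surely positive, by Eq. (2) for $Y$, so $c>0$. Almost surely all windows are finite. If $s$ is a loop, then $ab$ occurs at both of its ends, so $s'$ is a loop of $Y$.

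By Eq. (2), a statement that holds for almost every sequence $x^-sx^+$ holds for $\mu^-\otimes\mu^+$-almost every pair with $\ell T_s\rho>0$. There are only countably many choices of $(s,s')$, which completes the proof. ∎

## VI. The Synchronization Rigidity Theorem

**Theorem 1** (Synchronization Rigidity Theorem). *Let $X$ and $Y$ be sources. If there is a lossless finite-mean code from $X$ onto $Y$, then:*

1. *$r(X)\le r(Y)$.*
2. *The synchronization spectrum of $X$ is contained, with multiplicity, in that of $Y$. In particular, $\gamma(Y)\le\gamma(X)$.*

The proof has three steps. Self-coding loops generate a group that acts on both $V$ and $V'$, and we first show that it accounts for a finite-index part of $\Gamma_X$. We then show that, on a further subgroup of finite index, the input matrix is a linear function of the output matrix. Lemma 2 turns this into the two claims.

Fix a pair $(x^-,x^+)$ as in Prop. 2. Let
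$$S=\{(G_v,G'_{\Phi(v)}):v\text{ self-coding}\}\subset GL(V)\times GL(V').$$
This is a semigroup. Let $\Lambda$ be the group it generates.

Since $\ell\rho\ne0$, Lemma 1 provides a finite set $F$ of loops such that the functionals $G_z\rho$, $z\in F$, span the dual of $V$. Hence, for every loop $s$, some $sz$ with $z\in F$ is admissible.

**Lemma 4.** *If $s$ is admissible, then $(G_s,G'_{s'})\in\Lambda$. The projection of $\Lambda$ to $GL(V)$ has finite index in $\Gamma_X$.*

*Proof.* Take a suffix $av_1$ of $x^-$ and a prefix $v_2b$ of $x^+$, with $v_1,v_2$ self-coding. Choose them so long that $v_1sv_2$ contains the windows of all positions of $s$. Then $v_1sv_2$ is self-coding, with output $\Phi(v_1)s'\Phi(v_2)$. Cancelling the two outer factors in $\Lambda$ proves the first claim.

Let $H$ be the projection. Each coset $HG_s$ equals $HG_z^{-1}$ for some $z\in F$. So these cosets, together with $H$, form a finite set. Right multiplication by a loop matrix maps this set injectively into itself, and therefore permutes it. The set is thus invariant under $\Gamma_X$, and so it contains every coset of $H$. ∎

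**Lemma 5.** *There are a subgroup $\Lambda_0$ of finite index in $\Lambda$ and a linear map $\Pi:\operatorname{End}V'\to\operatorname{End}V$ such that $\Pi(g')=g$ for all $(g,g')\in\Lambda_0$.*

*Proof.* Let $\mathbb G$ be the Zariski closure of $S$ in the complex group $GL(V)\times GL(V')$. We use two standard facts [18]. The Zariski closure of a semigroup of invertible matrices is a group. Its identity component $\mathbb G^0$ is an irreducible variety and has finite index. Put $\Lambda_0=\Lambda\cap\mathbb G^0$.

Fix loops $z_1,z_2$ of $X$, not necessarily self-coding. Let $w_1,w_2$ range over the finitely many loops of $Y$ with $|w_i|=|z_i|$. Define
$$f(g,g')=c\,\ell G_{z_1}\,g\,G_{z_2}\rho,\qquad f_{w_1,w_2}(g,g')=\ell'G'_{w_1}\,g'\,G'_{w_2}\rho'.$$

Take $(g,g')=(G_v,G'_{\Phi(v)})\in S$. If $f(g,g')\ne0$, then $z_1vz_2$ is admissible. Because $v$ is self-coding, the output of this loop has the form $w_1\Phi(v)w_2$. Equation (4) then gives $f(g,g')=f_{w_1,w_2}(g,g')$. The words $w_1,w_2$ may depend on $v$, but in every case
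$$f\prod_{w_1,w_2}(f-f_{w_1,w_2})=0\qquad\text{on }S.$$

This polynomial identity extends to $\mathbb G$. Since $\mathbb G^0$ is irreducible, one factor vanishes identically on it. So, on $\mathbb G^0$, the function $f$ is a linear function of $g'$, possibly the zero function.

By Lemma 1, as $z_1$ and $z_2$ vary the functions $f$ span all linear functions of $g$. Hence every entry of $g$ is a linear function of $g'$ on $\mathbb G^0$. ∎

The last lemma is well known (see, e.g., Ref. [19]). We include a proof that allows exponents equal to $-\infty$.

**Lemma 6.** *Let $(A_n)$ be a bounded stationary ergodic sequence of block upper triangular matrices. Its Lyapunov exponents, with multiplicity, are those of its diagonal blocks taken together.*

*Proof.* The sum of the $k$ largest exponents is $\inf_n\frac1n\mathbb E\log\|\wedge^k(A_1\cdots A_n)\|$. Let $A_n(z)$ be obtained by multiplying block $(i,j)$ of $A_n$ by $z^{j-i}$. Then $A_n(0)$ is the block diagonal part. For $z\ne0$ the operation is a fixed conjugation, which is unitary when $|z|=1$.

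Let $z\to0$ with $n$ fixed. Fatou's lemma shows that the sum for $(A_n)$ is at most the sum for $(A_n(0))$. The reverse inequality follows from the maximum principle on the unit disk, applied to the matrix polynomial $\wedge^k(A_1(z)\cdots A_n(z))$. ∎

*Proof of Theorem 1.*

*Proof of Claim 1.* By Lemmas 2 and 4, $V=W_1\oplus\cdots\oplus W_k$, where the $W_i$ are pairwise nonisomorphic irreducible representations of $\Lambda_0$.

Let $\mathfrak A$ be the algebra spanned by the action of $\Lambda_0$ on $V'$. By Lemma 5, $\Pi$ restricts to an algebra homomorphism on $\mathfrak A$, which makes each $W_i$ a simple $\mathfrak A$-module. Every simple module is a quotient of $\mathfrak A$, and $\mathfrak A$ embeds as a module in a direct sum of copies of $V'$. So each $W_i$ is a composition factor of $V'$.

Since the $W_i$ are nonisomorphic, they occupy distinct places in a composition series of $V'$. Therefore $r(X)=\sum_i\dim W_i\le r(Y)$.

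*Proof of Claim 2.* If $X$ is a single periodic orbit, its spectrum is $\{0\}$ and $\lambda_1(Y)=0$, so we are done. Otherwise, choose an event $\mathcal C_0\subset\mathcal C$ of positive probability whose return times are at least $m$.

The words between successive visits to $\mathcal C_0$ are self-coding loops. Conditioned on $\mathcal C_0$, they give a stationary ergodic sequence in $S$, which is bounded by Eq. (1). By Lemma 1 and the ergodic theorem, its Lyapunov exponents on $V$ are $\lambda_i(X)/\Pr(\mathcal C_0)$. On $V'$ they are $\lambda_i(Y)/\Pr(\mathcal C_0)$.

Let $j=[\Lambda:\Lambda_0]$, and let $\operatorname{Ind}$ denote induction from $\Lambda_0$ to $\Lambda$. Because $V$ is already a representation of $\Lambda$, we have $\operatorname{Ind}V\cong V\otimes\mathbb C^j$, where $\Lambda$ acts on $\mathbb C^j$ by permutation matrices. So the exponents on $\operatorname{Ind}V$ are those on $V$, each repeated $j$ times. The same holds for $V'$.

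Now $\operatorname{Ind}V=\bigoplus_i\operatorname{Ind}W_i$. A composition series of $V'$ induces a $\Lambda$-invariant filtration of $\operatorname{Ind}V'$, in which the $\operatorname{Ind}W_i$ occur as distinct quotients. By Lemma 6, the exponents on $\operatorname{Ind}V$ are contained in those on $\operatorname{Ind}V'$. Dividing all multiplicities by $j$ gives the inclusion of spectra. Since $\lambda_1(X)=\lambda_1(Y)$, it follows that $\gamma(Y)\le\gamma(X)$. ∎

## VII. Consequences

### A. Exactness

**Corollary 1.** *For a finite-state $\epsilon$-machine with output $X$, the following are equivalent:*

1. *The machine is exact.*
2. *There is a finite-mean isomorphism between $X$ and a finite Markov chain.*
3. *There is a lossless finite-mean code from $X$ onto a finite Markov chain.*

*Proof.* Suppose the machine is exact. The sequence of state–symbol pairs is a finite Markov chain, and it determines $X$ symbol by symbol. Conversely, the state is found by reading back to a synchronizing word, and this distance has an exponential tail [1]. So (1) implies (2), and (2) clearly implies (3).

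A Markov chain has synchronization rank one. So (3) implies (1), by Thm. 1 and Prop. 1. ∎

*Example (continued).* The Difference Machine's output is $1$-dependent, so Smorodinsky's theorem [4] provides a finitary isomorphism onto an i.i.d. process. By Corollary 1, every such isomorphism has infinite mean. In the opposite direction, $\xi\mapsto X$ is an isomorphism with a bounded window. Thus the inequality $r(X)\le r(Y)$ in Thm. 1 can be strict.

The spectrum separates machines of equal rank too. Take independent i.i.d. bit sequences $\xi$ and $\tilde\xi$ with different biases in $(0,1/2)$. The processes $(\xi_t\oplus\xi_{t+1},\tilde\xi_t)$ and $(\xi_t,\tilde\xi_t\oplus\tilde\xi_{t+1})$ have rank two and are isomorphic images of the same i.i.d. process. Their exponents $\gamma$ differ, so neither has a finite-mean code onto the other.

### B. Isomorphism Invariants

**Theorem 2.** *Suppose there is a finite-mean isomorphism between sources $X$ and $Y$. Then they have the same synchronization rank, the same synchronization spectrum, and the same matrix $\beta$-function. Moreover, $\Gamma_X$ and $\Gamma_Y$ have conjugate subgroups of finite index.*

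*Proof.* Ranks and spectra agree by Thm. 1, applied to $\varphi$ and to $\psi=\varphi^{-1}$.

Call $x$, and likewise $y=\varphi(x)$, *regular* if $\psi(y)=x$, all windows of both codes are finite, and only finitely many windows meet any finite set. Almost every sequence is regular. By Eq. (2) and the absolute continuity established in Prop. 2, we may choose $(x^-,x^+)$ so that:

- $x^-sx^+$ is regular whenever $s$ is empty or admissible;
- $y^-wy^+$ is regular whenever $w$ is a loop of $Y$ with $\ell'G'_w\rho'\ne0$.

In particular, $s\mapsto s'$ is injective.

For such a loop $w$, put $\tilde x=\psi(y^-wy^+)$. Only finitely many windows of $\psi$ cross the junction in $y^-y^+$. So $\tilde x$ agrees with $x^-$ far to the left and with $x^+$ far to the right. In turn, all but finitely many of the windows of $\varphi$ in $\tilde x$ are the corresponding windows in $x^-x^+$.

Take a long suffix $av_1$ of $x^-$ and a long prefix $v_2b$ of $x^+$, with $v_1,v_2$ self-coding. The part of $\tilde x$ from the start of $v_1$ to the end of $v_2$ is then self-coding, and its output is $\Phi(v_1)w\Phi(v_2)$. Hence $G'_w$ lies in the projection of $\Lambda$ to $GL(V')$. As in Lemma 4, that projection has finite index in $\Gamma_Y$.

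By Lemma 2, $V'$ is now a direct sum of irreducibles under $\Lambda_0$. It contains every $W_i$ and has the same dimension as $V$. So there is a linear isomorphism $M$ with $g'=M^{-1}gM$ on $\Lambda_0$. This proves the claim about groups.

Since $\Lambda_0$ has finite index, the ratios $\sigma_i(g')/\sigma_i(g)$ are bounded above and below on all of $\Lambda$. Send each loop $s$ to $(sz)'$, where $z\in F$ makes $sz$ admissible. This map is at most $|F|$-to-one. It changes lengths by a bounded amount and, by Lemma 4, singular values by bounded factors. Thus $\beta_X\le\beta_Y$, and symmetry gives equality. ∎

*Remark.* Two special cases are explicit. If all the $T_x$ are invertible, the sum of the spectrum is $\sum_x\Pr(x)\log|\det T_x|$.

If every symbol of an $\epsilon$-machine permutes its $N\ge2$ states, then Eq. (3) shows that $\Pr(w)u(w)$ and $\sigma_2(T_w)$ agree up to a factor $O(|w|)$. So the decay constant $\alpha_s=\limsup_L\mathcal U(L)^{1/L}$ of Ref. [2] equals $\beta_X(0,1,0,\dots,0)$, and is an invariant among such machines. It is not an invariant in general, as the passage from an exact machine to its edge chain shows.

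### C. Generic Machines

**Definition 7.** A hidden Markov machine with at least two states and two symbols is *free* if its matrices $T^{(x)}$ have strictly positive entries, are invertible, generate the full matrix algebra, and freely generate a free group.

**Theorem 3.** *For any given numbers of states and symbols, both at least two, Lebesgue-almost every machine is free. Let $X$ and $Y$ be generated by free machines, the second having no more states than the first. Then every lossless finite-mean code from $X$ onto $Y$ is almost surely a shift composed with a bijection of alphabets. In particular, two free machines have finite-mean isomorphic outputs if and only if the outputs have the same law up to relabeling.*

*Proof.* Machines form a full-dimensional subset of the affine space in which $\sum_xT^{(x)}$ has unit row sums. Almost all of them have positive entries. The remaining requirements are countably many, and each fails on an algebraic subset. So it suffices to exhibit one free machine.

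The group $PGL_N(\mathbb R)$ contains free groups of every finite rank. Hence almost every unconstrained tuple of positive matrices is free modulo scalars, and it also generates the full algebra. Divide such a tuple by the Perron eigenvalue of its sum, and conjugate by the diagonal matrix of the right Perron eigenvector. The result is a free machine.

For a free machine the $T^{(x)}$ are themselves minimal, $V$ is the whole space, and positivity makes every loop admissible. By Lemma 4, $\Lambda$ projects onto $\Gamma_X$, so it acts irreducibly on $V$. Equation (4) gives $\ell'g'\rho'=c\,\ell g\rho$ on $S$, and hence on $\Lambda\subset\mathbb G$.

It follows that $\ell'g'\mapsto\ell g$ extends to a well-defined intertwining map from the span of the rows $\ell'g'$ onto $V$. Since $\dim V'\le\dim V$, this map is an isomorphism of $V'$ onto $V$. Thus $g'=M^{-1}gM$ on $\Lambda$ for some $M$.

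Put $A_w=M^{-1}T_wM$, and let $\mathbb F$ be the free group on the matrices $T'_y$. For each loop $s$, the element $A_s=T'_{s'}$ is a positive word of length $|s|$ in $\mathbb F$. The elements $A_bA_xA_b^{-1}=A_{bxa}A_{ba}^{-1}$ lie in $\mathbb F$. Their product along the word $b$ is $A_b$, so each $A_x$ lies in $\mathbb F$ too.

Let $\mathbb F$ act on its Cayley tree. Taking $s=bz^na$ and letting $n\to\infty$ shows that $A_z$ has translation length $|z|$ and exponent sum $|z|$, for every word $z$.

If two tree translations have disjoint axes, the translation length of their product is the sum of their lengths plus twice the distance between the axes [20]. Using words $z$ of lengths one and two, we see that the axes of the $A_x$ meet pairwise. Finitely many pairwise intersecting subtrees have a common vertex, say $D$. Each $D^{-1}A_xD$ then has length one and exponent sum one. So it is a generator $T'_{\tau(x)}$.

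The map $\tau$ is injective because the $T_x$ are distinct. It is surjective because $\sum_xT'_{\tau(x)}$ has spectral radius one, whereas omitting a symbol would make every row sum less than one.

For self-coding $v$ we now have $T'_{\Phi(v)}D=DT'_{\tau(v)}$. Consider the geodesic from $1$ labeled $\Phi(v)$ and the geodesic from $D$ labeled $\tau(v)$. Their endpoints are within the word length $|D|$ of each other, so they coincide except for at most $|D|$ edges at each end.

Let $k$ be the exponent sum of $D$. Comparing exponent sums along the common part gives $\Phi(v)_{t+k}=\tau(v_t)$ there. Almost surely, self-coding loops in $X$ extend arbitrarily far on both sides of any position. Hence $\varphi(X)_{t+k}=\tau(X_t)$ for all $t$.

For the last statement, apply this to the isomorphism or to its inverse. ∎

## VIII. Sharpness of the First Moment

Let $\xi,\eta,U$ be independent i.i.d. bit sequences in which a $1$ has probability $1/17$, $1/5$, and $1/2$, respectively. The process
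$$X_t=(\xi_t\oplus\xi_{t+1},\ \eta_t,\ U_t)$$
is generated by a nonexact $\epsilon$-machine with two states.

**Theorem 4.** *There is an isomorphism from this process onto the i.i.d. process $(\xi,\eta,U)$ such that both the code and its inverse satisfy*
$$\Pr(R_0>n)\le C(\log n)^4/n,\qquad n\ge2.$$
*In particular, all their moments of order less than one are finite.*

Within a block, $X$ reveals $\xi$ only up to complementation. We choose between the two candidates using bits of $\eta$, and store the discarded choice back in $\eta$. This is the idea of bits-back coding [21]. We apply it on a hierarchy of blocks, so that the unknown choice is pushed to ever sparser sites.

A *tape* is an infinite list of distinct coordinates of $\eta$.

**Lemma 7.** *For any finite interval $I$ and any tape, there is a measure-preserving involution $J$ of the pair $(\xi_I,\text{tape})$ that either keeps or complements $\xi_I$, with two further properties.*

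1. *The new $\xi_I$ is determined by the old $\xi_I$ up to complementation and by the first $N_1$ tape symbols. Here $N_1$ is a stopping time for the tape, given $\xi_I$ up to complementation.*
2. *$J$ reads and alters only the first $N_2\ge N_1$ tape symbols, where $N_2$ is a stopping time given $\xi_I$. Moreover, $\Pr(N_2>n)\le Ce^{-\delta n}$ with absolute constants $C,\delta>0$.*

*Proof.* Let $j$ be the absolute difference between the numbers of zeros and ones in $\xi_I$. Let $\theta$ be the majority symbol, or the first symbol if $j=0$. Given $\xi_I$ up to complementation, the odds of $\theta=1$ are $16^{-j}$.

We will construct a bit $\chi$, depending on $j$ and the tape, and an involution $\iota$ of the tape that exchanges $\{\chi=0\}$ and $\{\chi=1\}$. In passing from the first set to the second, $\iota$ will multiply measure by $16^{-j}$. The map $J$ does nothing if $\theta=\chi$. Otherwise it complements $\xi_I$ and applies $\iota$. This is a measure-preserving involution, and the new $\theta$ equals the old $\chi$.

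If $j=0$, use von Neumann's procedure. Read the tape in pairs up to the first unequal pair. Let $\chi$ be the first bit of that pair, and let $\iota$ swap its two bits.

If $j\ge1$, let the tape drive a walk that steps $+1$ on a zero and $-3$ on a one. The drift is $1/5$, so the first passage time $t_L$ to level $L\ge1$ has an exponential tail. By the hitting time theorem [22], the number of first-passage words to level $L$ with $k$ ones is $\frac Ln\binom nk$, where $n=L+4k$.

First-passage words to level $8j+1$ with $k$ ones have the same length $n$ as first-passage words to level $1$ with $k+2j$ ones. For $i<k+2j$ we have $(n-i)/(i+1)\ge3$. Hence
$$\binom n{k+2j}\ge9^j\binom nk\ge(8j+1)\binom nk,$$
and we may fix an injection from the first family into the second, for each $k$.

Let $f$ replace the tape's initial first-passage word to level $8j+1$ by its image. The images are prefix-free, so $f$ is injective. It adds $2j$ ones, so it multiplies measure by $16^{-j}$. Let $D$ be the number of times $f^{-1}$ can be applied to the tape, so that $\Pr(D\ge i)=16^{-ji}$. Put $\chi=D\bmod2$, and let $\iota$ be $f$ when $D$ is even and $f^{-1}$ when $D$ is odd.

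Each attempt to apply $f^{-1}$ reads only to the first passage to level $1$. So computing $D$ reads more than $n$ symbols with probability at most $\sum_{i\ge0}16^{-ji}\Pr(t_1>n)$.

The map $f$ is applied only when $\theta=1$. Choose $\delta>0$ with $\mathbb Ee^{\delta t_1}\le\sqrt2$. Since $t_{8j+1}$ is a sum of $8j+1$ independent copies of $t_1$, we have, given $j$,
$$\Pr(\theta=1,\ t_{8j+1}>n)\le16^{-j}\,2^{(8j+1)/2}e^{-\delta n}=\sqrt2\,e^{-\delta n}.$$
These bounds are uniform in $j$. ∎

*Proof of Theorem 4.* The code leaves $U$ unchanged and uses it to build the hierarchy.

*Blocks.* For $k\ge5$ let $L_k=10^k$. Take the word consisting of a one followed by zeros whose probability under $U$ lies in $(1/(8L_k),1/(4L_k)]$. A *$k$-anchor* is an occurrence of this word with no other occurrence starting in the preceding $L_k-1$ positions.

Anchors are at least $L_k$ apart. Two occurrences are either incompatible or independent, so an interval of length $L_k$ contains an anchor with probability at least $3/32$. These events are independent for intervals $2L_k$ apart.

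From each anchor, mark points to the right at spacing $L_k$, leaving a last gap in $[L_k,2L_k)$ before the next anchor. For $k=5$, the marks are the boundaries of the level-$k$ *blocks*. For $k>5$, first move each mark left to the nearest boundary of level $k-1$.

The blocks are nested. By induction, those of level $k$ have length between $0.7L_k$ and $2.3L_k$, so each block above level $5$ has at least three children. Let $I_K$ be the level-$K$ block containing the origin. For large $K$, it and all its sub-blocks are determined by $U$ on $[-K^2L_K,K^2L_K]$, except with probability at most $CKe^{-K^2/C}$.

*Tapes.* A level-$5$ block receives all its sites. A higher block receives the sites passed up by its children. A level-$k$ block passes up the first $k^2$ sites it receives and *owns* the rest. It owns at least $k^2$ sites, because $3(k-1)^2\ge2k^2$ for $k\ge6$.

The tape of a block lists the sites it owns, then those its parent owns, and so on. The *inner sites* of a block are those owned by its proper sub-blocks. By stationarity, the origin fails to be an inner site of $I_K$ with probability at most $CK^2/L_K$.

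*The code.* Let $J_I$ be the involution of Lemma 7 for a block $I$ and its tape. Define $\Psi_I$ recursively: apply $J_I$, and then apply $\Psi_{I'}$ for the children $I'$ of $I$, from left to right. Given $U$, this is a finite composition of measure-preserving involutions.

Call $I$ *sealed* if, when $\Psi_I$ is run, the stopping time $N_1$ of $J_I$ does not exceed the number of sites $I$ owns, and every later operation reads only inner sites of $I$. Whether $I$ is sealed is determined by its sub-blocks, by $\eta_I$, and by $\xi_I$ up to complementation. When it is sealed, the same data determine the resulting $\xi_I$ and the resulting $\eta$ at inner sites.

The same values result if we run $\Psi_{I''}$ for any ancestor $I''$ of $I$. Indeed, the operations preceding $\Psi_I$ can only complement $\xi_I$ as a whole, and they do not touch sites owned by $I$ or its sub-blocks. The operations following $\Psi_I$ touch neither these sites nor $\xi_I$.

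There are at most $3KL_K$ operations in $\Psi_{I_K}$, and each acts on a configuration with the product law. The tape of every proper sub-block begins with at least $(K-1)^2$ inner sites of $I_K$. By Lemma 7,
$$\Pr(I_K\text{ is not sealed})\le CKL_K\,e^{-\delta(K-1)^2}.\tag{5}$$

Consequently, the outputs of $\Psi_{I_K}$ almost surely stabilize at every site as $K\to\infty$. The limit has the product law. It commutes with the shift, since any two sites eventually share a block. It is a function of $X$, and our estimates give
$$\Pr(R_0>K^2L_K)\le CK^2/L_K.$$
This is the stated tail bound.

*The inverse.* Starting from the output, undo the operations of the proper sub-blocks of $I_K$ in reverse order. Suppose that they all read only inner sites. The locality observations above show that we then recover the original $\eta$ at inner sites and the original $\xi_{I_K}$ up to complementation. This determines $X_0$, provided that $0$ is an inner site and $1\in I_K$.

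The output has the product law and each operation preserves that law. So the probability that some operation reads beyond the inner sites obeys the bound in Eq. (5). Also, $\Pr(1\notin I_K)\le C/L_K$. Hence the code is invertible, and its inverse satisfies the same tail bound. ∎

## IX. Conclusion

The distinction between exact and nonexact synchronization survives recoding at finite expected cost. A lossless finite-mean code between sources retains the whole synchronization spectrum of its input. A finite-mean isomorphism also preserves the matrix $\beta$-function and, up to conjugacy and finite index, the loop group. Between free machines it can only shift and relabel. Below the first moment even the synchronization rank can change.

Two questions remain open here. We have not shown that our invariants, or any refinement of them, classify the machines that are not free. Also, Thm. 4 treats one machine, and we do not know whether every aperiodic $\epsilon$-machine is isomorphic to its edge chain with all moments below one.
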